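\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{{\mathbb R}}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\RR}{{\mathcal R}}
\newcommand{\e}{\epsilon}
\newcommand{\sat}{{\rm sat}}
\newcommand{\Lip}{{\rm Lip}}

\begin{document}

\title{The Cost of Time-Scale Separation in Stochastic Approximation: \\
One Exponential per Time Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the worst-case cost of solving coupled equations under the stability hypothesis of two time-scale stochastic approximation (TTSSA). The functions are $L$-Lipschitz, and the fast and slow subsystems are globally exponentially stable with rate $\kappa$ and a fixed overshoot $\gamma>1$. Put $k=L/\kappa$. For linear or contractive equations, the required separation of the step sizes and the constant in the $O(1/t)$ mean-squared error are polynomial in $k$. We show that in general both are \textit{doubly exponential}, of order $\exp\exp\Theta(\sqrt k)$.

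With $N\geq2$ time scales, the optimal dimension-free constant is a \textit{tower of $N$ exponentials} with $\Theta(\sqrt k)$ at the top. The lower bound holds for every algorithm. The upper bound is attained by ordinary stochastic approximation with fixed ratios between the step sizes. Noise-free measurements lower the tower by at most one level.

The cause is that the equilibrium of a uniformly stable fast subsystem can amplify the slow variable by a factor $\exp\Theta(\sqrt k)$, and this order is sharp. The extremal subsystem is piecewise linear. If the equations are continuously differentiable, with no bound on the modulus of continuity of the derivative, then the tower collapses.
\end{abstract}

\section{Introduction}

\subsection{Problem Statement}

Suppose we wish to solve
\[
f(\theta,\phi)=0,\qquad g(\theta,\phi)=0
\]
from noisy measurements of $f$ and $g$. The \textbf{two time-scale stochastic approximation (TTSSA)} algorithm of \cite{Borkar97} is
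\begin{equation}\label{eq:ttssa}
\theta_{t+1}=\theta_t+\alpha_t[f(\theta_t,\phi_t)+\xi_{t+1}],\qquad
\phi_{t+1}=\phi_t+\beta_t[g(\theta_t,\phi_t)+\zeta_{t+1}],
\end{equation}
where the ratio $\e=\alpha_t/\beta_t$ is small. It is a noisy discretization of the singularly perturbed system
\begin{equation}\label{eq:sp}
\dot\theta=f(\theta,\phi),\qquad \e\dot\phi=g(\theta,\phi).
\end{equation}
One assumes that, for each fixed $\theta$, the fast subsystem $\dot\phi=g(\theta,\phi)$ has a globally stable equilibrium $\lambda(\theta)$, and that the slow subsystem $\dot\theta=f(\theta,\lambda(\theta))$ is globally stable too.

When the stability is exponential, the problem is described by three numbers: the Lipschitz constant $L$ of $f$ and $g$, and the overshoot $\gamma$ and decay rate $\kappa$ of the subsystems. We ask two questions in terms of these numbers. How small must $\e$ be for \eqref{eq:sp} to be stable? How many measurements does the best possible algorithm need? We answer the second question for any number of time scales.

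\subsection{The Role of Exponential Stability}

Our starting point is the paper of Vidyasagar \cite{MV26}. It studies TTSSA for globally Lipschitz $f$ and $g$, without contraction or monotonicity, and obtains almost sure rates $o(t^{-\eta})$ for the squared error with $\eta$ arbitrarily close to one. Following Saberi and Khalil \cite{SK84}, it expresses the exponential stability of the subsystems through two Lyapunov functions. These hypotheses are the nonlinear counterparts of the Hurwitz conditions for linear equations. The admissible range of $\e$ is given in terms of the constants of the Lyapunov functions and the Lipschitz constant of $\lambda$. It is suggested there that, as in \cite{MV23}, one should be able to start from conditions on the vector fields instead.

For linear equations, little is lost in doing so. The Lipschitz constant of $\lambda$ is at most $\gamma L/\kappa$, and the Lyapunov matrix equations have solutions whose condition numbers are polynomial in $L/\kappa$. Hence every constant in the analysis is polynomial. We show that nonlinear equations behave very differently, and that neither a better Lyapunov function nor a better algorithm removes the difference.

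\subsection{Literature Review}

Asymptotic rates for TTSSA are obtained in \cite{KT04} for linear equations and in \cite{MP06} for locally smooth ones. Boundedness of the iterations is studied in \cite{LB17}, and for any number of time scales in \cite{Deb21}. Finite-time bounds for nonlinear equations are proved in \cite{Doan23,HLZ24,Chandak25}, under strong monotonicity or contraction. In particular, \cite{Chandak25} obtains mean-squared error $O(1/t)$ with a fixed ratio of step sizes and no smoothness. The proof there begins with the fact that contraction makes $\lambda$ Lipschitz with constant $O(L/\kappa)$.

The lower bounds in \cite{SA26} concern the exponent of $t$ for the recursion \eqref{eq:ttssa}, and do not apply to other algorithms. The survey \cite[Section 6.1]{CM26} lists a sharp finite-time theory for several time scales as incomplete. In stability theory, \cite{ZZG26} shows that polynomial Lyapunov functions may need degree exponential in $L/\kappa$, which is an obstruction for one type of certificate. We know of no earlier bound that is doubly exponential, either for the threshold in \eqref{eq:sp} or for the number of measurements.

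Our main construction uses three ideas from nonlinear control: the peaking of high-gain systems \cite{SK91}, the use of saturation to contain it \cite{EK92}, and the online adjustment of a saturation range \cite{BL00}. The upper bounds combine a Lyapunov function of Yoshizawa's type \cite{Yosh66}, the composite construction of \cite{SK84}, and the averaged noise device of \cite{BC24,Chandak25}.

\section{Overview of the Paper}

\subsection{Contributions of the Paper}

Write $k=L/\kappa$, and let $\exp_N$ denote the $N$-fold iterate of the exponential function.
\begin{itemize}
\item The Lipschitz continuity of $\lambda$ follows from the stability of the fast subsystem. Its worst-case Lipschitz constant is $\exp\Theta(\sqrt k)$.
\item The worst-case stability threshold of \eqref{eq:sp} is $1/\exp_2(\Theta(\sqrt k))$. We give a system that satisfies all the stability hypotheses of \cite{MV26}, and has a periodic orbit for \textit{every} $\e$ above a threshold of this order.
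\item With $N\geq2$ time scales, the minimax mean-squared error after $t$ measurements is of order $\min\{1,\exp_N(\Theta(\sqrt k))/t\}$. The implied constants do not depend on $N$. This is the main result.
\item With exact measurements, $\exp_{N-1}(\Omega(\sqrt k))$ of them are still needed.
\item For $C^1$ equations and fixed $N$, a single exponential of a polynomial in $k$ suffices.
\end{itemize}

\subsection{Organization of the Paper}

Section \ref{sec:prelim} gives the definitions and two lemmas. Section \ref{sec:main} states and proves the theorems. The argument for the lower bounds has two parts.
\begin{itemize}
\item We build a uniformly stable fast subsystem whose equilibrium is $\exp(c\sqrt k)$ times its input.
\item We let the slower equations read their variables through this amplifier. A very slowly converging problem then becomes the reduced system of a problem with moderate constants and one more time scale. This step can be repeated.
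\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Assumptions on the Singularly Perturbed System}

All norms $|\cdot|$ are Euclidean, and $s_+=\max\{s,0\}$. The number $\gamma>1$ is fixed throughout. The symbols $c,C,c_0,C_0,k_0$ denote positive constants that depend only on $\gamma$. The values of $c$, $C$ and $k_0$ may be adjusted finitely many times.

\begin{definition}
A Lipschitz vector field $h$ is \textbf{$\kappa$-stable} if there is a point $x^*$ such that every solution of $\dot x=h(x)$ satisfies
\[
|x(t)-x^*|\leq\gamma e^{-\kappa t}|x(0)-x^*|,\quad\forall t\geq0 .
\]
\end{definition}

A system with $N$ time scales has unknowns $z=(z^1,\dots,z^N)$, ordered from fastest to slowest. It is given by functions $h=(h_1,\dots,h_N)$ of $z$, where $h_i$ has the same dimension as $z^i$. We write $z^{>i}=(z^{i+1},\dots,z^N)$, and similarly $z^{\geq i}$. For $N=2$ we have $z=(\phi,\theta)$, $h_1=g$ and $h_2=f$.

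\begin{definition}
A Lipschitz system with $N\geq2$ time scales is \textbf{$\kappa$-stable} if the following hold.
\begin{enumerate}
\item[(F)] For each $z^{>1}$, the field $h_1(\cdot,z^{>1})$ is $\kappa$-stable. Its equilibrium is denoted by $\lambda(z^{>1})$.
\item[(S)] The \textbf{reduced system} $\big(h_i(\lambda(z^{>1}),z^{>1})\big)_{i\geq2}$, which has $N-1$ time scales, is $\kappa$-stable.
\end{enumerate}
The class $\PP_N(k)$ consists of the $(1/k)$-stable systems with $N$ time scales, of any finite dimensions, in which each $h_i$ is $1$-Lipschitz.
\end{definition}

By Theorem \ref{thm:gain} below, (F) implies that the reduced system is Lipschitz, so the recursion makes sense. A stable system has a unique zero $z^*$. If the $h_i$ are $L$-Lipschitz and $h$ is $\kappa$-stable, then $h/L\in\PP_N(L/\kappa)$. Thus taking $L=1$ loses nothing.

\subsection{The Measurement Model}

An algorithm knows $N,\gamma,k$ and the dimensions. It selects points $z_0,z_1,\dots$, adaptively and possibly at random, and receives $h(z_s)+\xi_{s+1}$. With $E_s$ denoting expectation given the past and $z_s$, we assume that
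\begin{equation}\label{eq:noise}
E_s(\xi_{s+1})=0,\qquad E_s(|\xi_{s+1}|^2)\leq1 .
\end{equation}
After $t$ measurements, it returns an estimate $\hat z$. The \textbf{minimax risk} is
\[
\RR_N(t,k):=\sup_{\text{dimensions}}\ \inf_{\text{algorithms}}\ \sup E(|\hat z-z^*|^2).
\]
The last supremum is over all $h\in\PP_N(k)$ with $|z^*|\leq1$, and all errors satisfying \eqref{eq:noise}. We write $\RR^0_N(t,k)$ for the same quantity when $\xi\equiv0$. Both are at most one, since the algorithm can return zero.

Stochastic approximation with $N$ time scales and ratio $\e$ is the algorithm
\begin{equation}\label{eq:sa}
z^i_{t+1}=z^i_t+\e^{i-1}\beta_t\,[h_i(z_t)+\xi^i_{t+1}],\quad 1\leq i\leq N,\qquad z_0=0 .
\end{equation}
For $N=2$, this is \eqref{eq:ttssa} with $\alpha_t=\e\beta_t$.

We use two standard facts.
\begin{enumerate}
\item[(P1)] Suppose two laws for the data have Kullback--Leibler divergence at most $1/2$, and the corresponding targets are at least $2\rho$ apart. Then every estimator has mean-squared error at least $\rho^2/4$ under one of them. This is Le Cam's two-point bound together with Pinsker's inequality \cite[Chapter 2]{Tsy09}.
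\item[(P2)] If $u$ is uniform on the unit sphere of $\R^m$, $x$ is fixed, and $0<\eta<1$, then $P\{\langle u,x\rangle>\eta|x|\}\leq e^{-m\eta^2/2}$ \cite[Lemma 2.2]{Ball97}.
\end{enumerate}

\subsection{Two Stability Lemmas}

Let $D^+$ denote the upper right Dini derivative in time.

\begin{lemma}\label{lem:lyap}
Suppose $g$ is $L$-Lipschitz, each $g(\theta,\cdot)$ is $\kappa$-stable, and the equilibrium map $\lambda$ is Lipschitz. Put $M=\gamma(\gamma^{2L/\kappa}+\Lip\,\lambda)$. There is an $M$-Lipschitz function $U(\theta,\phi)$ such that
\[
|\phi-\lambda(\theta)|\leq U(\theta,\phi)\leq\gamma|\phi-\lambda(\theta)|,
\]
and such that, along every $C^1$ curve and for every $s\geq0$,
\begin{equation}\label{eq:dini}
D^+U\leq-\frac{s\kappa}{2}U+M\big(|\dot\phi-s\,g(\theta,\phi)|+|\dot\theta|\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi_t(\theta,\phi)$ be the flow of $g(\theta,\cdot)$, and define
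\[
U(\theta,\phi)=\sup_{t\geq0}e^{\kappa t/2}|\Phi_t(\theta,\phi)-\lambda(\theta)| .
\]
The two bounds on $U$ are immediate. For $t\geq(2/\kappa)\log\gamma$, the expression under the supremum is at most its value at $t=0$, so these times can be omitted. For the remaining times, $e^{\kappa t/2}\leq\gamma$, and $\Phi_t$ is $\gamma^{2L/\kappa}$-Lipschitz by Gronwall's inequality. Hence $U$ is $M$-Lipschitz.

The definition also gives $U(\theta,\Phi_\tau(\theta,\phi))\leq e^{-\kappa\tau/2}U(\theta,\phi)$. To obtain \eqref{eq:dini}, compare the point reached by the curve after time $\tau$ with $(\theta,\Phi_{s\tau}(\theta,\phi))$, and let $\tau\downarrow0$.
\end{proof}

\begin{lemma}\label{lem:cascade}
Suppose $d_1,\dots,d_K$ are nonnegative absolutely continuous functions of time. Suppose $\dot d_1\leq-d_1$, and $\dot d_j\leq-d_j+2d_{j-1}$ for $j\geq2$, almost everywhere. Then
\[
d_K(t)\leq e^{-3K}\max_jd_j(0),\quad\forall t\geq10K .
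\]
\end{lemma}

\begin{proof}
The sum $S=\sum_j4^{-j}d_j$ satisfies $\dot S\leq-S/2$. Therefore $d_K(t)\leq4^Ke^{-t/2}\max_jd_j(0)$. Now use $4e^{-5}\leq e^{-3}$.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Main Theorems}

The first theorem finds the largest possible gain of a stable fast subsystem. The other results are built on it.

\begin{theorem}\label{thm:gain}
\begin{enumerate}
\item Let $k\geq1$. Suppose $g$ is $1$-Lipschitz, and $g(\theta,\cdot)$ is $(1/k)$-stable for each $\theta$. Then the equilibrium map satisfies
\[
\Lip\,\lambda\leq4\sqrt k\,(2\gamma^2)^{\sqrt k}.
\]
\item For each $k\geq k_0$, there is a piecewise linear, $1$-Lipschitz function $g_k:\R\times\R^l\to\R^l$ with $l\leq\sqrt k$, such that each $g_k(\theta,\cdot)$ is $(1/k)$-stable with equilibrium
\[
\lambda(\theta)=(\Lambda(k)\theta,0,\dots,0),\qquad\Lambda(k):=e^{c_0\sqrt k}.
\]
Moreover, $g_k(\theta,\phi)$ depends only on $\phi-\lambda(\theta)$.
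\end{enumerate}
\end{theorem}

The second theorem determines how far two time scales must be separated.

\begin{theorem}\label{thm:ratio}
Suppose $k\geq k_0$.
\begin{enumerate}
\item For every system in $\PP_2(k)$, the ODE \eqref{eq:sp} is globally exponentially stable whenever $0<\e\leq1/\exp_2(C\sqrt k)$.
\item There is a system in $\PP_2(k)$, with three slow variables and at most $\sqrt k+2$ fast variables, for which \eqref{eq:sp} has a nonconstant periodic solution for every $\e\geq1/\exp_2(c\sqrt k)$.
\end{enumerate}
\end{theorem}

\textbf{Remarks:}
\begin{itemize}
\item The system in Item 2 has Lyapunov functions of the kind assumed in \cite{MV26}; this is verified after the proof. So no choice of those functions can certify a better threshold.
\item For this system, a ratio $\alpha_t/\beta_t=t^{-\Delta}$ enters the stable range only after doubly exponentially many iterations.
\end{itemize}

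The third theorem applies to all algorithms.

\begin{theorem}\label{thm:tower}
Suppose $N\geq2$ and $k\geq k_0$.
\begin{enumerate}
\item For every $t\geq1$,
\begin{equation}\label{eq:main}
\frac1{16}\min\left\{1,\frac{\exp_N(c\sqrt k)}{t}\right\}
\leq\RR_N(t,k)\leq
\min\left\{1,\frac{\exp_N(C\sqrt k)}{t}\right\}.
\end{equation}
The bound $\exp_N(C\sqrt k)/t$ is attained by \eqref{eq:sa}, with a ratio and step sizes that depend only on $N,\gamma,k$.
\item With exact measurements, $\RR^0_N(t,k)\geq1/16$ for all $t\leq\exp_{N-1}(c\sqrt k)$.
\end{enumerate}
\end{theorem}

\textbf{Remarks:}
\begin{itemize}
\item Take $\gamma=2$ and $k=k_0$. Then the Lipschitz constants of the equations, and the overshoots and rates of all subsystems, are absolute constants. Even so, the number of measurements needed for constant accuracy is not bounded by any fixed tower of exponentials of $N$.
\item The lower bound in \eqref{eq:main} uses only two piecewise affine systems and independent Gaussian errors. The construction also gives two systems that differ everywhere by at most $1/\exp_N(c\sqrt k)$, while their solutions are at least one unit apart. A persistent measurement bias of this size makes them indistinguishable.
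\item The upper bound does not depend on the dimensions. As is usual in oracle complexity \cite{NY83}, the dimension in the lower bounds grows with the parameters. For $N=2$, the example in Item 1 has dimension $\exp O(\sqrt k)$.
\end{itemize}

The last theorem shows that the tower requires nondifferentiable equations.

\begin{theorem}\label{thm:smooth}
Suppose $h\in\PP_N(k)$ is continuously differentiable and $|z^*|\leq1$. Then \eqref{eq:sa}, with parameters depending only on $N,\gamma,k$, satisfies
\[
E(|z_t-z^*|^2)\leq\frac1t\exp\big(CN^2(2\gamma k)^{2^{N-1}}\big).
\]
When $N=2$, the ODE \eqref{eq:sp} is globally exponentially stable for $0<\e\leq e^{-Ck^2}$.
\end{theorem}

\subsection{Proofs of Main Theorems}

\subsubsection{Proof of Theorem \ref{thm:gain}, Item 1}

Fix $\theta,\theta'$. Let $\dot x=g(\theta',x)$ with $x(0)=\lambda(\theta)$, and put $b(t)=|x(t)-\lambda(\theta)|$. On an interval $[t,t+\tau]$, compare $x$ with the trajectory of $g(\theta,\cdot)$ that starts at $x(t)$. Gronwall's inequality and stability give
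\[
b(t+\tau)\leq\gamma\,b(t)+e^\tau|\theta-\theta'| .
\]
Take $T=k\log(2\gamma)$, $n=\lceil\sqrt k\rceil$ and $\tau=T/n$. Since $b(0)=0$, iterating gives
\[
b(T)\leq n\gamma^{n-1}e^\tau|\theta-\theta'|\leq2\sqrt k\,(2\gamma^2)^{\sqrt k}|\theta-\theta'| .
\]
The stability of $g(\theta',\cdot)$ gives $|x(T)-\lambda(\theta')|\leq\frac12|\lambda(\theta)-\lambda(\theta')|$. Hence $|\lambda(\theta)-\lambda(\theta')|\leq2b(T)$, as claimed. \qed

\subsubsection{Proof of Theorem \ref{thm:gain}, Item 2}

The idea is as follows. A cascade of $K$ filters of gain two has gain $2^K$ and settles in time $O(K)$, but its overshoot is exponentially large. We saturate all the stages at a common level that changes slowly, by only a constant factor in time $O(K)$. A transient then dies out before the level has risen much. A persistent signal raises the level by the full factor $2^K$ in time $O(K^2)$. Finally, integral feedback returns the cascade to zero at the equilibrium, whatever the input may be.

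\medskip\noindent\textbf{Step 1: The construction.}
Choose $\delta\in(0,1/20]$ so that
\begin{equation}\label{eq:delta}
(e^{10\delta}+6\delta)\,e^{\delta/10}\leq\gamma .
\end{equation}
Let $K$ be a large integer, and define
\[
T=\frac{24K^2}{\delta},\qquad G=\frac{2^KT}{\delta\sqrt K},\qquad\nu=10e^{-3K}.
\]
In this proof, $o(1)$ and $O(\cdot)$ refer to $K\to\infty$ with $\delta$ fixed, and are uniform over the trajectories considered.

Let $\sat_\ell$ denote projection onto $[-\ell,\ell]$. The state is $(a,r,x)\in\R\times\R\times\R^K$, and the input is $\theta\in\R$. Put
\[
w=\theta-\frac aG,\qquad\ell=\frac{r_++|w|}{K},\qquad v_0=\sat_\ell(w),\qquad v_j=\sat_\ell(2x_j)\quad(1\leq j\leq K),
\]
and consider
\begin{equation}\label{eq:amp}
\dot a=\frac{v_K}{\sqrt K},\qquad
\dot r=\delta\Big(2|v_K|-\frac rK\Big),\qquad
\dot x_j=-x_j+v_{j-1}\quad(1\leq j\leq K).
\end{equation}

The function $\sat_\ell(y)$ is $1$-Lipschitz in each of $\ell$ and $y$. Suppose $(\theta,a,r,x)$ moves by a distance $\Delta$. Then $w$ moves by at most $2\Delta$, $\ell$ by at most $3\Delta/K$, and the vector $(v_0,\dots,v_K)$ by at most $5\Delta$. So, for large $K$, the right side of \eqref{eq:amp} is $8$-Lipschitz.

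Put $y=G\theta-a$, so that $w=y/G$ and $\dot y=-v_K/\sqrt K$. The equations for $(y,r,x)$ do not involve $\theta$. They are positively homogeneous, and are invariant under $(y,r,x)\mapsto(-y,r,-x)$. Let $D=|(y,r,x)|$. We shall prove that, for large $K$, the condition $D(0)=1$ implies
\begin{equation}\label{eq:epoch}
\max_{0\leq t\leq T}D(t)\leq e^{10\delta}+6\delta,\qquad D(T)\leq1-\frac\delta{10}.
\end{equation}

\medskip\noindent\textbf{Step 2: The cascade forgets its initial state.}
Suppose $D\leq4$ on an interval $[t',t'']$. Then $|v_j|\leq\ell\leq5/K$ there. We claim the following, for any constants $w_1,w_0,\ell_*\geq0$.
\begin{enumerate}
\item[(C1)] If $|w|\leq w_1$ on $[t',t'']$, then $|v_K|\leq2^Kw_1+\nu$ on $[t'+10K,t'']$.
\item[(C2)] If $w\geq w_0$ and $\ell\geq\ell_*$ on $[t',t'']$, then $v_K\geq\min\{2^Kw_0,\ell_*\}-\nu$ on $[t'+10K,t'']$.
\end{enumerate}

For (C1), put $d_j=(|x_j|-2^{j-1}w_1)_+$. Then $|v_0|\leq w_1$ and $|v_j|\leq2^jw_1+2d_j$.

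For (C2), put $m_j=\min\{2^{j-1}w_0,\ell_*\}$ and $d_j=(m_j-x_j)_+$. Since $\sat_\ell(s)\geq\min\{s,\ell_*\}$ for all real $s$, we have $v_0\geq m_1$ and $v_j\geq m_{j+1}-2d_j$.

In both cases, \eqref{eq:amp} shows that the $d_j$ satisfy the inequalities of Lemma \ref{lem:cascade}, and $d_j(t')\leq5$. Hence $2d_K\leq\nu$ from time $t'+10K$ onward. This proves both claims.

\medskip\noindent\textbf{Step 3: The overshoot is small.}
Let $D(0)=1$, and let $[0,T_*]$ be the largest initial part of $[0,T]$ on which $D\leq4$. The following estimates hold on that interval. Since $|v_j|\leq5/K$,
\begin{equation}\label{eq:x}
|x(t)|\leq e^{-t}|x(0)|+5/\sqrt K .
\end{equation}
By (C1) with $w_1=4/G$,
\begin{equation}\label{eq:v}
|v_K(t)|\leq\frac{4\delta\sqrt K}{T}+\nu=O(K^{-3/2}),\quad t\geq10K .
\end{equation}
Next, almost everywhere,
\[
\frac{d}{dt}|r|\leq\delta\Big(2|v_K|-\frac{|r|}{K}\Big)\leq\frac\delta K\big(|r|+2|w|\big).
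\]
Use the second bound up to time $10K$, and the first bound with \eqref{eq:v} afterwards. This gives
\begin{equation}\label{eq:r}
|r(t)|\leq e^{10\delta}e^{-\delta(t-10K)_+/K}|r(0)|+o(1).
\end{equation}
Finally, splitting the integral of $v_K$ at time $10K$ gives
\begin{equation}\label{eq:y}
|y(t)-y(0)|\leq\frac{50+4\delta\sqrt K+T\nu}{\sqrt K}=4\delta+o(1).
\end{equation}
Together, \eqref{eq:x}, \eqref{eq:r} and \eqref{eq:y} show that $D(t)\leq e^{10\delta}+6\delta<4$. Hence $T_*=T$, and the first part of \eqref{eq:epoch} holds. They also show that
\begin{equation}\label{eq:DT}
D(T)\leq|y(T)|+o(1).
\end{equation}

\medskip\noindent\textbf{Step 4: A persistent error raises the saturation level.}
If $|y(0)|\leq1/2$, the second part of \eqref{eq:epoch} follows from \eqref{eq:y} and \eqref{eq:DT}. Otherwise, by symmetry, suppose $y(0)>1/2$. Then $y\geq1/4$ on $[0,T]$. Define
\[
w_0=\frac1{4G},\qquad\bar v=2^Kw_0=\frac{\delta\sqrt K}{4T},\qquad
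\ell_n=\min\Big\{\Big(\frac32\Big)^n\frac{w_0}{K},\ \bar v\Big\}.
\]
On $[0,T]$ we have $w\geq w_0$ and $\ell\geq\ell_0$. For large $K$, we have $\nu\leq\ell_0/100$. So (C2) gives
\begin{equation}\label{eq:sign}
v_K\geq0\quad\text{on }[10K,T].
\end{equation}

Let $t_n=(3K^2+4Kn)/\delta$. We show by induction that $\ell\geq\ell_n$ on $[t_n,T]$ for $0\leq n\leq2K$. The variable $R=r/K$ satisfies
\[
\ell\geq R,\qquad\dot R=\frac\delta K\big(2|v_K|-R\big).
\]
In particular, $R(t)\geq-e^{-\delta t/K}\geq-\ell_0$ for $t\geq t_0$. Suppose the claim holds for $n$. Then (C2) gives $v_K\geq0.99\,\ell_n$ on $[t_n+10K,T]$. Since $t_{n+1}\geq t_n+10K+3K/\delta$, it follows that
\[
R(t)\geq1.98\,\ell_n-e^{-3}(1.98\,\ell_n+\ell_0)\geq\tfrac32\ell_n,\quad t\in[t_{n+1},T].
\]
This proves the claim for $n+1$.

For large $K$, we have $(3/2)^{2K}\geq K2^K$, so that $\ell_{2K}=\bar v$. Also $t_{2K}+10K\leq T/2$. One more use of (C2) gives $v_K\geq0.99\,\bar v$ on $[T/2,T]$. With \eqref{eq:sign}, this yields
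\[
0<y(T)\leq1+\frac{50}{\sqrt K}-\frac{0.99\,\bar v\,T}{2\sqrt K}=1-\frac{0.99\,\delta}{8}+o(1).
\]
By \eqref{eq:DT}, the proof of \eqref{eq:epoch} is complete.

\medskip\noindent\textbf{Step 5: Choice of parameters.}
By homogeneity, \eqref{eq:epoch} can be iterated. With \eqref{eq:delta}, it gives
\[
D(t)\leq\gamma\,e^{-\delta t/(10T)}D(0),\quad\forall t\geq0 .
\]
Dividing the field \eqref{eq:amp} by $8$ makes it $1$-Lipschitz, with rate $\delta^2/(1920K^2)$. Take $K=\lfloor\delta\sqrt k/44\rfloor$ and $c_0=\delta/100$. For large $k$, the rate is at least $1/k$, the dimension $K+2$ is at most $\sqrt k$, and $G\geq2^K\geq\Lambda(k)$. Replacing the input $\theta$ by $\Lambda(k)\theta/G$ gives the required function $g_k$. \qed

\subsubsection{Proofs of the Upper Bounds and of Theorem \ref{thm:smooth}}

Let $h\in\PP_N(k)$. Put $h^{(1)}=h$, and let $h^{(i+1)}$ be the reduced system of $h^{(i)}$. Thus $h^{(i)}$ has components $h^{(i)}_j(z^{\geq i})$ for $j\geq i$. Let $\lambda_i(z^{>i})$ be the equilibrium of $h^{(i)}_i(\cdot,z^{>i})$. The last of these maps is a constant.

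\begin{lemma}\label{lem:upper}
Suppose $L_1=1$, and $L_{i+1}\geq L_i(1+\Lip\,\lambda_i)$ for $i<N$. Put $\bar k=kL_N$. There exist $\e_0\geq e^{-CN\bar k}$ and step sizes $\beta_t$, depending only on $N,\gamma,k,\bar k$, with the following properties.
\begin{enumerate}
\item The ODE $\dot z^i=\e^{i-1}h_i(z)$, $1\leq i\leq N$, is globally exponentially stable for $0<\e\leq\e_0$.
\item If $|z^*|\leq1$, then \eqref{eq:sa} with $\e=\e_0$ satisfies $E(|z_t-z^*|^2)\leq e^{CN^2\bar k}/t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each component of $h^{(i)}$ is $L_i$-Lipschitz. Apply Lemma \ref{lem:lyap} to $h_i^{(i)}$, to get a function $U_i(z^{\geq i})\geq|z^i-\lambda_i(z^{>i})|$. All the $U_i$ vanish at $z^*$ and are $M$-Lipschitz, where $M=\gamma(\gamma^{2\bar k}+L_N)$.

Replacing $z^1,z^2,\dots$ one at a time by their equilibrium values gives
\begin{equation}\label{eq:tele}
|h_i-h_i^{(i)}|\leq L_N\sum_{j<i}U_j,\qquad
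|h_i|\leq L_N\sum_{j\leq i}U_j,\qquad
|z-z^*|\leq L_N\sum_{j}U_j .
\end{equation}
For the last bound, iterate the inequality
\[
|(z-z^*)^{\geq i}|\leq U_i+(1+\Lip\,\lambda_i)\,|(z-z^*)^{>i}| .
\]

Put $B=\max\{2k,ML_N\}\leq e^{C\bar k}$, $\omega=1/(8B^2)$ and $\e_0=\omega^N/2$. Suppose $\e\leq\e_0$. Along the ODE, \eqref{eq:dini} with $s=\e^{i-1}$ and \eqref{eq:tele} give
\[
D^+U_i\leq\e^{i-1}\Big[-\frac{U_i}{B}+B\sum_{j<i}U_j+2\e B\sum_jU_j\Big].
\]
Therefore $U=\sum_i(\omega/\e)^{i-1}U_i$ satisfies
\[
D^+U\leq\sum_j\Big[-\frac{\omega^{j-1}}{B}+2B\omega^j+4\e B\Big]U_j
\leq-\frac1{2B}\sum_j\omega^{j-1}U_j\leq-\frac{\e^{N-1}}{2B}U .
\]
Put $Q=2NB\e^{1-N}$. We have shown that $U$ is $Q$-Lipschitz, and that
\begin{equation}\label{eq:Q}
U(z^*)=0,\qquad|z-z^*|\leq QU(z),\qquad D^+U\leq-U/Q .
\end{equation}
This proves Item 1.

Now take $\e=\e_0$, so that $\log Q\leq CN^2\bar k$. The field $F=(\e^{i-1}h_i)_i$ is $2$-Lipschitz. For $\beta\leq1/2$, the Euler step $v+\beta F(v)$ differs from the flow at time $\beta$ by at most $2\beta^2|F(v)|\leq4\beta^2QU(v)$. Hence, for $\beta\leq1/(10Q^3)$,
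\begin{equation}\label{eq:euler}
U(v+\beta F(v))\leq\big(e^{-\beta/Q}+4Q^2\beta^2\big)U(v)\leq\Big(1-\frac\beta{2Q}\Big)U(v).
\end{equation}
Choose $\beta_t=4Q/(t+40Q^4)$. Then $\beta_t\leq1/(10Q^3)$ and $\beta_{t+1}\geq\beta_t(1-\beta_t/(4Q))$.

Write \eqref{eq:sa} as $z_{t+1}=z_t+\beta_t[F(z_t)+\xi'_{t+1}]$, where $\xi'$ again satisfies \eqref{eq:noise}. Following \cite{BC24,Chandak25}, define
\[
W_0=0,\qquad W_{t+1}=(1-\beta_t)W_t+\beta_t\xi'_{t+1}.
\]
Since $(1-\beta_t)^2\beta_t+\beta_t^2\leq\beta_{t+1}$, induction gives $E(|W_t|^2)\leq\beta_t$.

The process $v_t=z_t-W_t$ satisfies $v_{t+1}=v_t+\beta_t[F(z_t)+W_t]$. So \eqref{eq:euler} gives
\[
U(v_{t+1})\leq\Big(1-\frac{\beta_t}{2Q}\Big)U(v_t)+3Q\beta_t|W_t| .
\]
Put $u_t=[E(U(v_t)^2)]^{1/2}$. Then $u_0\leq Q\leq12Q^3\sqrt{\beta_0}$. If $u_t\leq12Q^3\sqrt{\beta_t}$, Minkowski's inequality gives
\[
u_{t+1}\leq12Q^3\sqrt{\beta_t}\Big(1-\frac{\beta_t}{4Q}\Big)\leq12Q^3\sqrt{\beta_{t+1}} .
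\]
So this bound holds for all $t$. By \eqref{eq:Q},
\[
E(|z_t-z^*|^2)\leq(13Q^4)^2\beta_t\leq700\,Q^9/t ,
\]
which proves Item 2.
\end{proof}

\noindent\textbf{Upper bounds in Theorems \ref{thm:ratio} and \ref{thm:tower}.}
Choose $C_0$ so that
\[
s\big(1+4\sqrt s\,(2\gamma^2)^{\sqrt s}\big)\leq e^{C_0\sqrt s},\quad\forall s\geq1 .
\]
Define $k_1=k$, $k_{i+1}=e^{C_0\sqrt{k_i}}$ and $L_i=k_i/k$. Apply Item 1 of Theorem \ref{thm:gain} successively to the functions $h_i^{(i)}/L_i$, which are $1$-Lipschitz and $(1/k_i)$-stable. This shows that the $L_i$ satisfy the hypothesis of Lemma \ref{lem:upper}, with $\bar k=k_N$.

For $N=2$, the ODE of the lemma is \eqref{eq:sp} with time rescaled. This proves Item 1 of Theorem \ref{thm:ratio}.

For general $N\geq2$, put $s_i=4C_0\sqrt{k_i}$. For $k\geq k_0$, we have $s_{i+1}\leq k_{i+1}^4=e^{s_i}$ and $N\leq k_N$. Hence
\[
CN^2k_N\leq k_N^4\leq\exp_{N-1}(4C_0\sqrt k),
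\]
and the upper bound in \eqref{eq:main} follows. \qed

\medskip\noindent\textbf{Theorem \ref{thm:smooth}.}
Suppose $h^{(i)}$ is $C^1$, with $L_i$-Lipschitz components. Let $A$ be the Jacobian of $h_i^{(i)}$ with respect to $z^i$ at an equilibrium. Differentiating the flow there gives $\|e^{tA}\|\leq\gamma e^{-t/k}$, so that $\|A^{-1}\|\leq\gamma k$. By the implicit function theorem, $\lambda_i$ is $C^1$ and $\Lip\,\lambda_i\leq\gamma kL_i$. In particular, $h^{(i+1)}$ is $C^1$.

We can therefore take $L_{i+1}=2\gamma kL_i^2$. This gives $\bar k\leq(2\gamma k)^{2^{N-1}}$, and Lemma \ref{lem:upper} yields both conclusions. \qed

\subsubsection{Proof of Theorem \ref{thm:ratio}, Item 2}

Write $\Lambda=\Lambda(k)$ and $\kappa=1/k$, and put
\[
\eta=2e^{-\Lambda/32},\qquad\rho=\kappa/\Lambda,\qquad\chi(a)=\min\{1,(1-2a)_+\}.
\]
Identify $\R^2$ with $\mathbb C$, and let $\Pi$ be the projection onto the disk $\{|p|\leq\rho\}$.

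The slow variables are $y\in\R$ and $p\in\mathbb C$. The fast variables are $q\in\mathbb C$ and the state $\psi$ of $g_k$, whose first coordinate is denoted by $a$. The system \eqref{eq:sp} is
\begin{align*}
\dot y&=\tfrac18\min\big\{|a|+(\eta-|p-q|)_+,\ 1-a\big\},&\e\dot\psi&=g_k(y,\psi),\\
\dot p&=\tfrac18\big[-p+(1+{\rm i})\chi(a)\Pi(p)\big],&\e\dot q&=\tfrac12(p-q).
\end{align*}
For large $k$, both $f$ and $g$ are $1$-Lipschitz. The fast subsystem is a product of two $\kappa$-stable systems, and is therefore $\kappa$-stable. At its equilibrium, $a=\Lambda y$ and $q=p$.

We show that the slow subsystem is $\kappa$-stable, with equilibrium $y^*=1/\Lambda$, $p^*=0$. In this subsystem, $a=\Lambda y$ satisfies
\[
\dot a=\frac\Lambda8\min\{|a|+\eta,\ 1-a\}.
\]
Thus $a$ moves monotonically toward $1$. Outside $[-1,1/2]$, the distance $|a-1|$ decays at a rate at least $\Lambda/16\geq\kappa$. Inside this interval, $\dot a\geq\Lambda(|a|+\eta)/16$. So the time spent there is at most $(32/\Lambda)\log(2/\eta)=1$. Therefore
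\[
|y(t)-y^*|\leq e^\kappa e^{-\kappa t}|y(0)-y^*| .
\]
Next, $\chi(a)\leq2|a-1|$, so that $D^+|p|\leq\frac18(-|p|+3\kappa|y-y^*|)$. For large $k$, this gives
\[
|p(t)|\leq e^{-\kappa t}\big(|p(0)|+4\kappa|y(0)-y^*|\big).
\]
The overshoot is thus at most $e^\kappa+4\kappa\leq\gamma$, and the system belongs to $\PP_2(k)$.

Now consider
\[
y=0,\qquad\psi=0,\qquad p(t)=\rho e^{{\rm i}t/8},\qquad q(t)=\frac{p(t)}{1+{\rm i}\e/4}.
\]
These functions satisfy the equations for $\psi$, $p$ and $q$. They satisfy the equation for $y$ provided that
\[
|p-q|=\frac{\rho\e}{\sqrt{16+\e^2}}\geq\eta .
\]
For large $k$, this holds for all $\e\geq5\eta/\rho=10k\Lambda e^{-\Lambda/32}$. The last number is at most $1/\exp_2(c\sqrt k)$. \qed

\medskip\noindent\textbf{Remark:}
We verify that this example has the Lyapunov functions assumed in \cite{MV26}. Let $H$ be an $L$-Lipschitz, $\kappa$-stable field with equilibrium $0$, and let $U$ be given by Lemma \ref{lem:lyap}. Take a smooth probability density $\varphi$ supported in the unit ball, and define
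\[
V(x)=\int U(x+s|x|u)^2\,\varphi(u)\,du .
\]
For small $s>0$, $V$ is bounded above and below by multiples of $|x|^2$. Changing variables to $x'=x+s|x|u$ and differentiating the kernel shows that $V$ is smooth away from $0$, with bounded Hessian and with gradient $O(|x|)$. So $\nabla V$ is globally Lipschitz.

Along $\dot x=H(x)$, we have $|\dot x'-H(x')|\leq2sL|x|$. For small $s$, \eqref{eq:dini} then gives $\dot V\leq-\kappa V/2$. Apply this construction to the slow subsystem, after translating the solution to the origin, and to the fast subsystem in the variable $\phi-\lambda(\theta)$. Since $\lambda$ is linear and $g$ depends only on that variable, the two functions satisfy (VS1), (VS2), (VF1) and (VF2) of \cite{MV26}.

\subsubsection{Proof of the Lower Bounds in Theorem \ref{thm:tower}}

The following lemma trades one additional time scale for one exponential.

\begin{lemma}\label{lem:lift}
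Let $k\geq k_0$ and $\Lambda=\Lambda(k)$. Let $h\in\PP_n(k\Lambda)$ be a system on $\R^m$, with solution $z^*$. Introduce variables $\theta\in\R^m$, divided into blocks in the same way as $z$, and $\phi=(\phi^1,\dots,\phi^m)\in(\R^l)^m$. Let $a(\phi)\in\R^m$ consist of the first coordinates of the $\phi^j$. Define
\[
\hat h_1(\phi,\theta)=\big(g_k(\theta_j,\phi^j)\big)_{j=1}^m,\qquad
\hat h_{i+1}(\phi,\theta)=h_i(a(\phi))\quad(1\leq i\leq n).
\]
Then $\hat h\in\PP_{n+1}(k)$. At its solution, $a(\phi)=z^*$ and $\theta=z^*/\Lambda$, and all other coordinates vanish.
\end{lemma}

\begin{proof}
Each $\hat h_i$ is $1$-Lipschitz. The field $\hat h_1(\cdot,\theta)$ is a product of $(1/k)$-stable fields, so it is $(1/k)$-stable. At its equilibrium, $a(\phi)=\Lambda\theta$. Hence the reduced system is $\theta\mapsto h(\Lambda\theta)$.

It remains to note that if $h$ is $\kappa$-stable, then $h(\Lambda\,\cdot)$ is $\Lambda\kappa$-stable. For $n=1$, its trajectories are $z(\Lambda t)/\Lambda$, where $z(\cdot)$ is a trajectory of $h$. For $n>1$, this argument applies to the fastest equation. The equilibrium map becomes $\lambda(\Lambda\,\cdot)/\Lambda$, so the reduced system is rescaled in the same way, and induction applies.
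\end{proof}

Now define $k_1=k$ and $k_{i+1}=k_i\Lambda(k_i)$. Put $s_i=c_0\sqrt{k_i}/2$, and take $k_0$ so large that $s_1\geq1$. Then $s_{i+1}=s_ie^{s_i}\geq e^{s_i}$. Therefore
\begin{equation}\label{eq:tower}
s_N\geq\exp_{N-1}(c_0\sqrt k/2),\qquad\Lambda(k_N)=e^{2s_N}\geq\exp_N(c_0\sqrt k/2).
\end{equation}
Applying Lemma \ref{lem:lift} $N-1$ times maps $\PP_1(k_N)$ into $\PP_N(k)$. This map has three properties.
\begin{enumerate}
\item[(L1)] The slowest equation is the original field, evaluated at a fixed subvector of the unknowns. The other equations depend only on the dimension of the original field.
\item[(L2)] At the new solution, this subvector equals the original solution.
\item[(L3)] The norm of the solution grows by the factor $\prod_{i<N}(1+\Lambda(k_i)^{-2})^{1/2}$. This is at most $2$, because $\Lambda(k_i)\geq2^i$.
\end{enumerate}
Suppose errors are added to the slowest equation only. By (L1) and (L2), an algorithm for the new system is then an algorithm for the original field, with the same number of measurements and no larger error. By (L3), it is enough to prove lower bounds for fields in $\PP_1(k_N)$ whose solutions have norm at most $1/2$.

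\medskip\noindent\textbf{Item 1.}
Put $\Lambda=\Lambda(k_N)$ and $\rho^2=\frac14\min\{1,\Lambda/t\}$. Consider the two fields
\[
h^\pm=g_{k_N}(\pm\rho/\Lambda,\cdot)\in\PP_1(k_N).
\]
They act on $\R^l$, where $l\leq\sqrt{k_N}\leq\Lambda$. Their solutions are $(\pm\rho,0,\dots,0)$, and $|h^+-h^-|\leq2\rho/\Lambda$ everywhere.

Let the errors be independent with law ${\mathcal N}(0,I/l)$, which satisfies \eqref{eq:noise}. By the chain rule, the Kullback--Leibler divergence between the two laws of the whole record of $t$ measurements is at most
\[
t\cdot\frac l2\Big(\frac{2\rho}{\Lambda}\Big)^2\leq\frac{2t\rho^2}{\Lambda}\leq\frac12 .
\]
By (P1), the mean-squared error is at least $\frac1{16}\min\{1,\Lambda/t\}$ for one of the two fields. With \eqref{eq:tower}, this is the lower bound in \eqref{eq:main}.

\medskip\noindent\textbf{Item 2.}
We use a chain in which each measurement reveals only one new direction, as in \cite{NY83,WS16}. Put $\eta=2/k_N$, $n=2\lfloor k_N/400\rfloor$ and $b=1/(2\sqrt n)$. Let $u_1,\dots,u_n$ be independent and uniform on the unit sphere of $\R^m$. For $x=(x^1,\dots,x^n)\in(\R^m)^n$, define
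\[
H_1(x)=bu_1,\qquad H_{j+1}(x)=(1-2\eta)\big(\langle u_j,x^j\rangle-\eta|x^j|\big)_+u_{j+1}\quad(1\leq j<n).
\]
The map $H$ is $(1-\eta)$-Lipschitz. Hence $h(x)=\frac12(H(x)-x)$ belongs to $\PP_1(k_N)$. The $j$-th block of its solution is $b_ju_j$, where
\[
b_j=b\,[(1-2\eta)(1-\eta)]^{j-1}\in[0.97b,b],
\]
because $n\eta\leq1/100$. In particular, the solution has norm at most $1/2$.

Consider an algorithm that uses $t\leq n/2$ measurements, and regard its output as query number $t+1$. First run it with truncated answers: in answering query number $s$, replace $H_j$ by zero for all $j>s$. In this run, query number $s$ is independent of $u_s,\dots,u_n$. By (P2), with probability at least $1-n^2e^{-m\eta^2/2}$, query number $s$ satisfies
\[
\langle u_j,x^j\rangle\leq\eta|x^j|,\quad\forall j\geq s,
\]
for every $s\leq t+1$. Choose $m$ so that this probability is at least $0.9$.

On this event, the truncated answers are the true ones, so the true run is the same. For each $j>t$, the $j$-th block of the output is then at squared distance at least $(1-\eta^2)b_j^2\geq0.9b^2$ from $b_ju_j$. Thus the mean-squared error, averaged over the $u_j$, is at least
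\[
0.9\cdot\frac n2\cdot0.9\,b^2>\frac1{16}.
\]
So it exceeds $1/16$ for some choice of the $u_j$. Finally, $n/2\geq s_N$ for $k\geq k_0$, and \eqref{eq:tower} completes the proof. \qed

\section{Conclusions}

In this paper, we have measured the cost of the assumption that the subsystems of a Lipschitz system are exponentially stable. This assumption is enough for stochastic approximation to achieve mean-squared error $O(1/t)$. However, with two time scales, both the required separation and the best possible constant are $\exp\exp\Theta(\sqrt{L/\kappa})$, and each further time scale adds an exponential. Polynomial finite-time bounds therefore need more information, such as contraction or a well-conditioned Lyapunov function. Differentiability alone already removes the tower.

Some questions remain. We have not matched the constants $c$ and $C$ at the top of the tower. For exact measurements, the lower bound proved here is one level below the upper bound. Also, our amplifier has dimension of order $\sqrt{L/\kappa}$. If an amplifier with the properties in Theorem \ref{thm:gain} exists in a fixed dimension, then Lemma \ref{lem:lift} gives the lower bound in \eqref{eq:main} in a dimension that depends only on $N$.

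\end{document}
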